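# False Beliefs and No-Regret Myopia in Dynamic Pricing With Censored Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller quotes prices in $[0,1]$ to buyers whose valuations are i.i.d. from an unknown distribution on $[0,1]$. When demand is linear and purchasers disclose their valuations (partial censoring), Chhabra, Das and Ryzhov showed that myopic Bayesian pricing has finite regret. We ask how far a different prior can extend the success of myopia. Under partial censoring, we construct one prior, independent of the horizon, for which the myopic strategy has regret $\tilde O(\sqrt T)$ on **every** valuation distribution, with a distribution-dependent constant. Its regret is $\tilde O(T^{2/3})$ uniformly. This prior is certain of something false: that some buyers have valuations above 1.

Two lower bounds delimit the construction. Call a distribution *exclusive* if each of its optimal prices turns some buyers away. Under partial censoring, a prior that gives positive probability to exclusive distributions on $[0,1]$ leads to linear regret on some distribution. Under full censoring, so does a prior that gives positive probability to exclusive distributions with any support. Both bounds also cover knowledge-gradient and discounted Bayes-optimal pricing with exact updates.

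## 1 Introduction

Consider a seller of a digital good who updates her beliefs by Bayes' rule and always quotes the price that maximizes expected revenue from the next buyer. She never experiments on purpose, so she may settle on a poor price and never see evidence against it. Her only design choice is the prior. Can it be chosen so that she learns to price well whatever the demand curve is?

Incomplete learning has been studied since Rothschild (1974), and Harrison *et al.* (2012) exhibit it for myopic pricing with two candidate demand curves. Banihashem *et al.* (2023) prove linear regret for Bayesian greedy play in bandits under a full-support condition on the prior. Positive results typically rely on structure, such as a shared scalar parameter [Mersereau *et al.*, 2009]. For finite, correctly specified bandit classes, Slivkins *et al.* (2025) show that frequentist greedy play succeeds exactly when the mean reward of a suboptimal action identifies that action as suboptimal. Pricing with an arbitrary demand curve lacks this property.

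Strategies that explore deliberately need no such structure. With only buy/no-buy feedback, the minimax regret is $\tilde\Theta(T^{2/3})$ [Kleinberg and Leighton, 2003]. When all valuations are observed it is $\Theta(\sqrt T)$; see Dai *et al.* (2026). Elimination algorithms attain $\tilde O(\sqrt T)$ under one-sided feedback [Cesa-Bianchi *et al.*, 2015; Zhao and Chen, 2019].

Our starting point is Chhabra *et al.* (2018). They study *partially censored* information, where only purchasers reveal their valuations, and *fully censored* information, where nobody does. For uniform valuations and a Pareto prior, they prove that myopic pricing has finite regret under partial censoring. In their experiments a wrong model can ruin this strategy, and full censoring can limit the damage.

**Contributions** First, we remove the linear demand assumption. Under partial censoring, a single prior gives the myopic strategy regret $\tilde O(\sqrt T)$ on each fixed distribution on $[0,1]$. There is no forced exploration, posterior sampling or modified update. To our knowledge, this is the first no-regret guarantee for exact myopic Bayesian pricing over all such distributions under censoring.

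Second, we show that the roles of model error and censoring reverse when the prior can be designed. Setting aside distributions for which selling to everyone is optimal, a successful prior must give probability zero to the whole set of distributions that can occur. Under full censoring, with prices in $[0,1]$, even this does not help.

Biasing estimates toward high rewards goes back to Kumar and Becker (1982), and Nyarko (1991) showed that a misspecified monopolist's prices can cycle forever. Here Bayes' rule itself generates a bias of the right size at every time. The lower bounds combine martingale arguments from the incomplete-learning literature [Easley and Kiefer, 1988; Banihashem *et al.*, 2023] with an indistinguishable alternative, in the spirit of the decoys of Slivkins *et al.* (2025).

## 2 The Model

Let $\mathcal F$ be the set of all distributions on $[0,1]$. At time $t=0,1,\dots$ the seller quotes $q_t\in[0,1]$. A buyer with an independent valuation $v_t\sim F\in\mathcal F$ buys if $v_t\ge q_t$. The seller sees the decision. Under partial censoring she also sees $v_t$ after a sale.

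Write $F(x)=\Pr(v<x)$ and $R_F(x)=x(1-F(x))$. The maximum $R_F^*$ of $R_F$ over $[0,1]$ is attained, by upper semicontinuity. The regret is
$$\mathrm{Reg}_F(T)=\mathbb E\sum_{t<T}\big(R_F^*-R_F(q_t)\big).$$
For an optimal price $p$, put $\theta=pF(p)=p-R_F^*$. The notation $\tilde O$ hides absolute constants and absolute powers of $\log T$.

The seller believes that valuations are i.i.d. from a distribution $G$ on $[0,\infty)$, drawn from a prior $\Pi$. A strategy is *myopic* if $q_t$ maximizes the posterior mean of $R_G$ over $[0,1]$. Ties may be broken arbitrarily.

We call $G$ *exclusive* if none of its optimal prices in $[0,1]$ sells with probability one. Equivalently, $G(R_G^*)>0$. Every uniform distribution on $[0,Z]$ is exclusive. A lower bound needs some condition of this kind, because every strategy is myopic for a seller who is sure that all valuations are zero.

## 3 Pricing with partially censored information

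### 3.1 The Prior

Let $D_k=\{i2^{-k}:0<i<2^k\}$, and define a measure of total mass $5/2$ on $[0,1]$ by
$$\alpha=\delta_0+\mathrm{Lebesgue}+\sum_{k\ge1}\ \sum_{x\in D_k\setminus D_{k-1}}4^{-k}\delta_x .$$
Let $\mathrm{DP}_\alpha$ be the Dirichlet process with parameter $\alpha$. For a distribution $H$ on $[0,1]$, put $h_x=H\{x\}/H[0,x]$. Draw an integer $k\ge1$ and a distribution $H$ from the joint law proportional to
$$e^{-2^k}\prod_{x\in D_k}h_x\ \mathrm{DP}_\alpha(dH).$$
The prior $\Pi^*$ is the law of
$$G=e^{-2^{-k}}H+\big(1-e^{-2^{-k}}\big)\delta_2 .$$
Almost surely $G$ has an atom at zero and positive optimal revenue, so it is exclusive.

The seller is thus sure that some buyers have valuation 2. Since none arrives, she concludes that they are rare, and her posterior moves to $2^k\approx\sqrt t$, up to logarithmic factors. Each factor $h_x$ acts like an imaginary buyer with valuation $x$. These buyers make rarely tried low prices attractive. In this way $k$ serves as a clock, much as the Pareto shape parameter counts rounds in Chhabra *et al.* (2018).

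### 3.2 The Seller's Bayesian Updates

Define
$$N_t(x)=1+\#\{s<t:q_s\le x\},\qquad n_t(x)=1+\#\{s<t:q_s\le x,\ v_s\le x\}.$$
Both counts are observable. Let $\beta$ be $\alpha$ plus a unit mass at each reported valuation. The standard Dirichlet posterior $P_t$ for censored data is $\mathrm{DP}_\beta$ reweighted by $\prod H[0,q_s)$, where the product is over lost sales [Ferguson, 1973; Susarla and Van Ryzin, 1976]. We use this conjugate version for every history. Since no buyer has reported 2, the posterior of $(k,H)$ is proportional to
$$e^{-2^k-t2^{-k}}\prod_{x\in D_k}h_x\ P_t(dH).$$

Take initial intervals $A_0\subset\dots\subset A_r=[0,1]$ that include $[0,q_s)$ for every lost sale. Under $\mathrm{DP}_\beta$ the ratios $H(A_{i-1})/H(A_i)$ are independent Beta variables, and each $H[0,q_s)$ is a product of them. They therefore remain independent under $P_t$, with laws
$$\mathrm{Beta}\Big(\beta(A_{i-1})+\#\{\text{lost sales }s:[0,q_s)\subseteq A_{i-1}\},\ \ \beta(A_i\setminus A_{i-1})\Big).\tag{1}$$
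In particular, the two parameters of $h_x$ sum to
$$m_t(x)=\alpha[0,x]+n_t(x)-1\in[n_t(x),\,n_t(x)+3/2].$$
Reweighting by $h_x$ multiplies the mean of $1-h_x$ by $m_t(x)/(m_t(x)+1)$.

Put $\hat F_t(y)=\mathbb E_{P_t}H[0,y)$ and $\omega_k=e^{-2^k-t2^{-k}}\prod_{x\in D_k}\mathbb E_{P_t}h_x$. For $0<y\le2$, the seller's probability that the next valuation is below $y$ is
$$\tilde F_t(y)=\hat F_t(y)\,\frac{\sum_k\omega_k\,e^{-2^{-k}}\prod_{x\in D_k,\,x\ge y}\frac{m_t(x)}{m_t(x)+1}}{\sum_k\omega_k}.\tag{2}$$
The myopic price maximizes $\tilde R_t(y)=y(1-\tilde F_t(y))$ over $[0,1]$, and is always positive.

### 3.3 Regret Bounds

**Theorem 1.** *Under partial censoring, let the seller use a myopic strategy for $\Pi^*$. For every $F\in\mathcal F$ and every optimal price $p$, with $\theta=pF(p)$,*
$$\mathrm{Reg}_F(T)=\begin{cases}\tilde O\big(\min\{\sqrt T/\theta,\ T^{2/3}\}\big)&\theta>0,\\[2pt] \tilde O(\sqrt T)&\theta=0.\end{cases}$$

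The full proof is in the supplementary information. Prices below $p$ are paid for by the information they produce. For a price above $p$, we show that the imaginary buyers nearly cancel any underestimate of the revenue at $p$. The difficulty is that they are spread evenly, whereas $F$ may put substantial mass in a short, rarely explored interval. We bound that mass using the myopic optimality of the seller's *earlier* prices.

On the class $\theta\ge1/4$, the rate is minimax optimal up to logarithms, even among non-myopic strategies that see every valuation. Let $F_\pm$ put masses $\frac12,\frac14\mp\eta,\frac14\pm\eta$ on $0,\frac12,1$. Prices at most $\frac12$ lose at least $\eta$ under $F_+$, and higher prices lose at least $\eta$ under $F_-$. The divergence per buyer is $O(\eta^2)$, so Pinsker's inequality with $\eta$ a small multiple of $T^{-1/2}$ gives regret $\Omega(\sqrt T)$ on one of them.

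### 3.4 Necessity of a false belief

The next result also covers look-ahead. Fix a discount factor $\gamma\in(0,1)$. The *knowledge-gradient* strategy maximizes expected current revenue plus $\gamma/(1-\gamma)$ times the expected myopic revenue of the next round. A *Bayes-optimal* strategy maximizes expected discounted revenue. Updates are exact, and a strategy may behave arbitrarily wherever Bayes' rule is silent.

**Theorem 2.** *Under partial censoring, suppose that $\Pi$ gives positive probability to the exclusive distributions in $\mathcal F$. For every myopic, knowledge-gradient or Bayes-optimal strategy for $\Pi$, there is a fixed $F\in\mathcal F$ with $\mathrm{Reg}_F(T)=\Omega(T)$.*

A strategy that works for every $F$ must keep returning to prices about as low as $R_F^*$. A Bayesian seller does this only if she becomes certain that everyone buys there. On data drawn from her own prior, such certainty is almost surely correct. The supplementary information gives the details.

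**Corollary 3.** *Mix $\Pi^*$ with any positive weight of the uniform–Pareto prior with Pareto scale $b<1$. Under partial censoring, myopic pricing then has linear regret on some $F\in\mathcal F$.*

Indeed, the mixture gives positive probability to uniform distributions on $[0,Z]$ with $Z\le1$.

## 4 Pricing with fully censored information

The clock runs because a buyer with valuation 2 would reveal herself at any price. Under full censoring she looks like a buyer with valuation 1, and beliefs about valuations above 1 become useless.

**Theorem 4.** *Under full censoring, with prices in $[0,1]$, suppose that $\Pi$ gives positive probability to exclusive distributions on $[0,\infty)$. For every myopic, knowledge-gradient or Bayes-optimal strategy for $\Pi$, there is a fixed $F\in\mathcal F$ with $\mathrm{Reg}_F(T)=\Omega(T)$.*

The proof truncates valuations at 1 and repeats the argument for Theorem 2. In particular, $\Pi^*$ itself fails under full censoring.

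## 5 Conclusions

Under partial censoring, myopic Bayesian pricing can have sublinear regret on every demand curve on $[0,1]$. Among priors concentrated on exclusive distributions, this requires a false belief. With prices in $[0,1]$, no such prior works under full censoring.

We have not proved a uniform $\tilde O(\sqrt T)$ bound as $\theta\to0$. The lower bounds leave open priors under which selling to everyone is surely optimal, approximate updates, and prices above the valuation range.

## References

[Banihashem *et al.*, 2023] K. Banihashem, M. Hajiaghayi, S. Shin, and A. Slivkins. Bandit social learning: Exploration under myopic behavior. arXiv:2302.07425.

[Cesa-Bianchi *et al.*, 2015] N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Regret minimization for reserve prices in second-price auctions. *IEEE Transactions on Information Theory*, 61(1).

[Chhabra *et al.*, 2018] M. Chhabra, S. Das, and I. Ryzhov. The promise and perils of myopia in dynamic pricing with censored information. In *Proceedings of IJCAI*.

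[Dai *et al.*, 2026] Y. Dai, T. Lin, and A. Slivkins. The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345.

[Easley and Kiefer, 1988] D. Easley and N. Kiefer. Controlling a stochastic process with unknown parameters. *Econometrica*, 56(5).

[Ferguson, 1973] T. Ferguson. A Bayesian analysis of some nonparametric problems. *Annals of Statistics*, 1(2).

[Freedman, 1975] D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1).

[Harrison *et al.*, 2012] J. M. Harrison, N. B. Keskin, and A. Zeevi. Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Management Science*, 58(3).

[Kleinberg and Leighton, 2003] R. Kleinberg and T. Leighton. The value of knowing a demand curve. In *Proceedings of FOCS*.

[Kumar and Becker, 1982] P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Transactions on Automatic Control*, 27(1).

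[Mersereau *et al.*, 2009] A. Mersereau, P. Rusmevichientong, and J. Tsitsiklis. A structured multiarmed bandit problem and the greedy policy. *IEEE Transactions on Automatic Control*, 54(12).

[Nyarko, 1991] Y. Nyarko. Learning in mis-specified models and the possibility of cycles. *Journal of Economic Theory*, 55(2).

[Rothschild, 1974] M. Rothschild. A two-armed bandit theory of market pricing. *Journal of Economic Theory*, 9(2).

[Slivkins *et al.*, 2025] A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.

[Susarla and Van Ryzin, 1976] V. Susarla and J. Van Ryzin. Nonparametric Bayesian estimation of survival curves from incomplete observations. *Journal of the American Statistical Association*, 71(356).

[Zhao and Chen, 2019] H. Zhao and W. Chen. Stochastic one-sided full-information bandit. In *Proceedings of ECML PKDD*.

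## Supplementary Information

### A Proof of Theorem 1

Fix $F$ and write $R=R_F$. We may assume that $R(p)>0$ and that $T$ exceeds an absolute constant. Put $\lambda=\sqrt T$ and $\ell=\log T$. We write $A\lesssim B$ if $A\le C\ell^CB$ for an absolute constant $C$. The letters $K,K_1,K_2$ denote such factors $C\ell^C$. Throughout, $t<T$.

Generate valuations as $v_s=v(u_s)$, where the $u_s$ are i.i.d. uniform on $(0,1)$ and $v(u)=\max\{x\in[0,1]:F(x)\le u\}$. Then $v(u)\ge x$ if and only if $u\ge F(x)$. Define
$$N_t^\circ(u)=N_t(v(u)),\qquad n_t^\circ(u)=1+\#\{s<t:q_s\le v(u),\ u_s\le u\},$$
$$L_t[a,b)=\sum_{\text{sales }s<t:\ a\le u_s<b}\log\Big(1+\frac1{n_t^\circ(u_s)-2+\alpha[0,v_s)}\Big).$$
At a sale, $n_t^\circ(u_s)\ge2$ and $1\le\alpha[0,v_s)\le5/2$. Each summand is therefore within $2/n_t^\circ(u_s)^2$ of $1/n_t^\circ(u_s)$.

#### A.1 The clock

Let $k_-$ be the largest $k$ with $2^k\le\lambda/\ell^2$, and let $k_+$ be the smallest with $2^k\ge\lambda\ell^2$. Put $\varepsilon=2^{-k_-}\lesssim1/\lambda$. Let $\mu$ be $\alpha$ plus counting measure on $D_{k_+}$.

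**Lemma 5.** *Let $0<y<z\le2$ with $y\le1$. Then $\tilde F_t(y)\le e^{-L_t[F(y),1)}$, and*
$$\log\frac{\tilde F_t(z)}{\tilde F_t(y)}\le L_t[F(y),F(z))+\int_{[y,z)}\frac{\mu(dx)}{n_t(x)}+\frac1T.\tag{3}$$
*If $t\ge T/2$, then also $1-\tilde F_t(2)\lesssim1/\lambda$, and*
$$\log\frac{\tilde F_t(z)}{\tilde F_t(y)}\ge L_t[F(y),F(z))+\sum_{x\in D_{k_-}\cap[y,z)}\frac1{4n_t(x)}-\frac1T.\tag{4}$$

*Proof.* Apply (1) to a partition that cuts at $y$ and $z$ and isolates each reported valuation. Each piece in $[y,z)$ contributes $\log(1+b'/a')$ to $\log(\hat F_t(z)/\hat F_t(y))$, where $(a',b')$ are its Beta parameters.

On a piece $I$ without reports, $n_t$ is constant and $a'\ge n_t$, so the contribution is at most $\alpha(I)/n_t$. A point $x$ with $d$ reports contributes
$$\sum_{i=0}^{d-1}\log\Big(1+\frac1{a'+i}\Big)+\log\Big(1+\frac{\alpha\{x\}}{a'+d}\Big).$$
Ordering these reports by $u_s$ identifies the first sum with their terms in $L_t$. Also $a'+d\ge n_t(x)$. Hence
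$$0\le\log\frac{\hat F_t(z)}{\hat F_t(y)}-L_t[F(y),F(z))\le\int_{[y,z)}\frac{\alpha(dx)}{n_t(x)}.$$
The first claim follows from $\tilde F_t\le\hat F_t$ and $\hat F_t(2)=1$.

Now consider the two sums in (2). For $x\in D_k$ we have $\mathbb E_{P_t}h_x\ge4^{-k}/(T+3)$ and $m_t/(m_t+1)\ge1/2$. In either sum, the term with $2^k\in[\lambda,2\lambda)$ is thus at least $e^{-C\lambda\ell}$. Every term is at most $e^{-2^k-t2^{-k}}$. So the terms with $k>k_+$ form a fraction at most $1/(2T)$ of either sum. When $t\ge T/2$, the same holds for the terms with $k<k_-$.

Passing from $z$ to $y$ multiplies the $k$th numerator term by $\prod_{D_k\cap[y,z)}m_t/(m_t+1)$, which is nonincreasing in $k$. Since
$$\frac1{4n_t}\le\log\Big(1+\frac1{m_t}\Big)\le\frac1{n_t},$$
this gives (3) and (4). Finally, $1-\tilde F_t(2)\le\varepsilon+1/T$ for $t\ge T/2$. ∎

#### A.2 Concentration

We use the following consequence of Freedman's (1975) inequality, obtained by a union bound over dyadic variance levels. Let $X_s\in[0,1]$ be adapted, and let $c_t$ be the sum of their conditional means over $s<t$. With probability at least $1-T^{-20}$,
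$$\Big|\sum_{s<t}X_s-c_t\Big|\le C\big(\sqrt{\ell c_t}+\ell\big)\quad\text{for all }t\le T.\tag{5}$$

Fix a large absolute constant $C_0$. A quantile $u$ is *typical* if $uN_t^\circ(u)\le C_0\ell\,n_t^\circ(u)$ for all $t<T$. A price $x$ is *typical* if $F(x)N_t(x)\le C_0\ell\,n_t(x)$ for all $t<T$. A sale $s$ is *early* if $N_s(v_s)\le\lambda$.

With probability at least $1-1/T$, the following four statements hold.

**(E1)** The quantiles $u_0,\dots,u_{T-1}$ are typical, as is $F(p)$ if it is positive. The atypical quantiles have Lebesgue measure at most $T^{-3}$, and the atypical prices have $\mu$-measure at most $T^{-3}$.

By (5), each fixed point is atypical with probability at most $T^{-20}$. For $u_s$, condition on its value and omit round $s$, which changes each count by at most one. The measure bounds follow from Fubini's theorem and Markov's inequality.

**(E2)** For an interval $I\subseteq[1/T,1)$, let $S_t(I)$ count the sales $s<t$ with $u_s\in I$, and let $A_t(I)=\int_I(n_t^\circ(u)-1)\,du/u$. For all such $I$ and all $t$,
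$$|S_t(I)-A_t(I)|\lesssim\Big(\int_IN_t^\circ\,du\Big)^{1/2}+1.$$

Both processes have increments in $[0,\ell]$, and both have conditional means summing to $\int_I(N_t^\circ-1)\,du$. Apply (5) to intervals whose endpoints are multiples of $1/T$. Any other interval is sandwiched between two of these, whose sums of conditional means differ by at most 2.

**(E3)** For every interval $I$, the sum of $v_s$ over early sales $s<T$ with $u_s\in I$ is $\lesssim1+\lambda\int_Iv(u)\,du$.

For each $u$, at most $\lambda$ rounds satisfy both $q_s\le v(u)$ and $N_s(v(u))\le\lambda$. The conditional means therefore sum to at most $\lambda\int_Iv$. Use (5) and the same sandwich.

**(E4)** For all $t$, the count $n_t^-=1+\#\{s<t:q_s\le p,\ v_s<p\}$ satisfies $n_t^-\lesssim F(p)N_t(p)+1$. This follows directly from (5).

We work on this event from now on. Put $\Delta_t(a,b)=|L_t[a,b)-\log(b/a)|$.

**Lemma 6.** *If $a$ is typical and $1/T\le a\le b\le1$, then*
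$$a\Delta_t(a,b)\lesssim\min\Big\{\int_a^b\frac{du}{N_t^\circ(u)},\ \frac a{N_t^\circ(a)}\Big\}^{1/2}+\frac1{N_t^\circ(a)}.$$
*In particular, there is a factor $K_2\ge1$ such that $\Delta_t(a,b)\le1/2$ whenever $aN_t^\circ(a)\ge K_2$.*

*Proof.* Drop the subscript $t$. Distinct sales have distinct values of $n^\circ(u_s)$, so
$$L[a,b)=\int_{[a,b)}\frac{dS}{n^\circ}+O\Big(\frac1{n^\circ(a)}\Big).$$
By the definition of $A$,
$$\log\frac ba=\int_{[a,b)}\frac{dA}{n^\circ}+O\Big(\frac\ell{n^\circ(a)}\Big).$$
The sets $I_j=\{u\in[a,b):n^\circ(u)\le j\}$ are intervals, and
$$\int_{[a,b)}\frac{d(S-A)}{n^\circ}=\sum_{j\ge n^\circ(a)}\frac{(S-A)(I_j)}{j(j+1)}.$$
Let $\sigma^2=\int_a^bN^\circ/(n^\circ)^2\,du$. Then $\int_{I_j}N^\circ\le\min(j,T)^2\sigma^2$, so (E2) gives $\Delta(a,b)\lesssim\sigma+1/n^\circ(a)$. By (E1) and the typicality of $a$,
$$\sigma^2\lesssim\int_a^b\frac{du}{u^2N^\circ(u)}+T^{-2},\qquad\frac1{n^\circ(a)}\lesssim\frac1{aN^\circ(a)}.$$
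Using either $u\ge a$ or $N^\circ(u)\ge N^\circ(a)$ in the integral gives the two bounds. ∎

#### A.3 Forecast errors

Define
$$\nu(dx)=\mu(dx)+\lambda xF(dx)+\sum_{\text{early sales }s<T}v_s\delta_{v_s}(dx),\qquad U_t(y,z)=\int_{[y,z)}\frac{\nu(dx)}{N_t(x)}.$$
By (E3) and the definition of $N_t$, respectively,
$$\nu[y,z)\lesssim1+\lambda(z-y)+\lambda\int_{[y,z)}xF(dx),\qquad\sum_{t<T:\,q_t\le x}\frac1{N_t(x)}\le1+\ell.\tag{6}$$

**Lemma 7.** *For $0<z\le1$,*
$$\tilde F_t(z)-F(z)\lesssim\sqrt{F(z)/N_t(z)}+1/N_t(z).\tag{7}$$
*For $0<y<z\le2$ with $y\le1$,*
$$y\Big(F(y)-F(z)\frac{\tilde F_t(y)}{\tilde F_t(z)}\Big)\lesssim U_t(y,z)+\frac1\lambda.\tag{8}$$

*Proof.* For (7), put $N=N_t(z)$. The claim is trivial if $F(z)+2K_2/N\ge1$. Otherwise choose a typical $a$ between $F(z)+K_2/N$ and $F(z)+2K_2/N$. Then $N_t^\circ(a)\ge N$ and $\Delta_t(a,1)\le1/2$. Lemma 5 gives
$$\tilde F_t(z)\le e^{-L_t[a,1)}\le a+2a\Delta_t(a,1),$$
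and Lemma 6 yields (7).

For (8), put $a=F(y)$ and $b=F(z)$. We may assume $a\ge1/\lambda$. By $1-e^{-x}\le x$ and (3), the left side is at most
$$ya\Big(L_t[a,b)-\log\frac ba+\int_{[y,z)}\frac{d\mu}{n_t}+\frac1T\Big).$$
By (E1), the integral contributes $\lesssim U_t(y,z)+1/T$.

Let $c$ be the least $u_s\in[a,b)$ among sales $s<t$ with $N_t(v_s)>\lambda$, and put $c=b$ if there is none. Each sale $s<t$ with $u_s\in[a,c)$ is early and contributes at most $2ya/n_t^\circ(u_s)\lesssim v_s/N_t(v_s)$. These terms total $\lesssim U_t(y,z)$. If $c<b$, Lemma 6 bounds the remainder by
$$yc\,\Delta_t(c,b)\lesssim y\Big(\int_c^b\frac{du}{N_t^\circ}\Big)^{1/2}+\frac1\lambda\le\lambda\int_a^b\frac{v(u)\,du}{N_t^\circ(u)}+\frac2\lambda\le U_t(y,z)+\frac2\lambda.\qquad∎$$

Let $O_t=(\tilde R_t(q_t)-R(q_t))^+$ be the seller's overestimate of her revenue. For $t\ge T/2$, inequality (8) with $z=2$ and the bound on $1-\tilde F_t(2)$ give $O_t\lesssim U_t(q_t,2)+1/\lambda$. By (6),
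$$\sum_{T/2\le t<T}O_t\lesssim\lambda.\tag{9}$$

#### A.4 Prices that are too low

**Lemma 8.** *Let $0\le y\le z\le1$, and let $\mathcal S$ be any set of rounds before $T$ with prices in $[y,z]$. Then*
$$\sum_{s\in\mathcal S}\big(R(z)-R(q_s)\big)\lesssim1+\lambda(z-y)+|\mathcal S|/\lambda.$$

*Proof.* Discard the rounds with $R(q_s)\ge R(z)$. If any remain, raise $y$ to the lowest remaining price. Then
$$\int_{[y,z)}xF(dx)=R(y)-R(z)+\int_y^z(1-F(x))\,dx\le z-y,$$
so $\nu[y,z)\lesssim1+\lambda(z-y)$.

Fix a remaining round $s$. Put $q=q_s$, $w=z-q$ and $\rho=\tilde F_s(q)/\tilde F_s(z)$. The myopic inequality $\tilde R_s(q)\ge\tilde R_s(z)$ says that $w\le\tilde F_s(z)(z-q\rho)$. In particular, $w\le\tilde F_s(z)$. Now
$$R(z)-R(q)=\big[w-F(z)(z-q\rho)\big]+q\big(F(q)-F(z)\rho\big).$$
The bracket is at most $w(\tilde F_s(z)-F(z))/\tilde F_s(z)$. If this quantity is positive, then $F(z)<\tilde F_s(z)$, and (7) shows that it is
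$$\lesssim\sqrt{\frac w{N_s(z)}}+\frac1{N_s(z)}\le\frac{1+\lambda(z-y)}{N_s(z)}+\frac1\lambda.$$
The other term is $\lesssim U_s(q,z)+1/\lambda$ by (8). Sum over $s$ using (6). ∎

#### A.5 Prices that are too high

**Lemma 9.** *Suppose $T/2\le t<T$ and $q_t>p$. Then*
$$R(p)-R(q_t)\lesssim O_t+\frac1\lambda+\min\Big\{\frac1{\theta\lambda},\sqrt{\frac\theta\lambda}\Big\},$$
*where the minimum is zero if $\theta=0$.*

*Proof.* Put $q=q_t$, $g=R(p)-R(q)$, $f=F(p)$ and $M=N_t(p)$.

*Step 1: few observations at $p$.* Let $w=\varepsilon(4\ell n_t^-+1)$. If $w<p$, then $[p-w,p)$ contains at least $4\ell n_t^-$ points of $D_{k_-}$, each with $n_t(x)\le n_t^-$. By (4), $\tilde F_t(p-w)\le2/T$. Myopia gives $\tilde R_t(q)\ge p-w-2/T$, which also holds trivially when $w\ge p$. Since $R(p)=p-\theta$, (E4) yields
$$g\le O_t+K_1(fM+1)/\lambda-\theta.$$
If $M\le p\lambda/K_1$ or $fM\le K_2$, it follows that $g\lesssim O_t+1/\lambda$. This covers $\theta=0$. We may now assume
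$$p/M\lesssim1/\lambda,\qquad fM\ge K_2.\tag{10}$$

*Step 2: noise against optimism.* Put $\rho=\tilde F_t(p)/\tilde F_t(q)$ and $\xi=\log(F(q)\rho/f)$. Myopia gives $q-p\ge\tilde F_t(q)(q-p\rho)$, so
$$g=-(q-p)+F(q)(q-p\rho)+p\big(F(q)\rho-f\big)\le O_t+\theta(e^\xi-1).$$
By (4), (10), Lemma 6 and $n_t\le N_t$,
$$\xi\le\Delta_t(f,F(q))+\frac1T-\sum_{x\in D_{k_-}\cap[p,q)}\frac1{4N_t(x)}\le1.$$
Hence $g\le O_t+2\theta\xi^+$. Lemma 6 gives
$$\theta\Delta_t(f,F(q))\lesssim p\sqrt{f/M}\lesssim\sqrt{\theta/\lambda},$$
which proves one of the two bounds.

For the other, define
$$B=\int_p^q\frac{dx}{N_t(x)},\qquad X=p^2\int_{[p,q)}\frac{F(dx)}{N_t(x)}.$$
Since $N_t$ is nondecreasing, $\sum_{x\in D_{k_-}\cap[p,q)}1/N_t(x)\ge B/\varepsilon-1/M$. Lemma 6 and (10) then give
$$\theta\xi\le K\big(\sqrt X+1/\lambda\big)-\theta B/(4\varepsilon).\tag{11}$$

*Step 3: bounding the variance $X$.* List the earlier prices lying in $(p,q)$ as $y_1\le y_2\le\cdots$, with multiplicity. Append infinitely many copies of $q$, and set $y_0=p$. For $j\ge0$, put
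$$M_j=2^jM,\qquad x_j=y_{M_j-M},\qquad w_j=x_{j+1}-x_j.$$
On $[x_j,x_{j+1})$ we have $M_j\le N_t<2M_j$. Thus $\sum_jw_j/M_j\le2B$.

Let block $j$ consist of the $M_j$ entries with indices in $(M_j-M,\,M_{j+1}-M]$. Let $z_j\in[x_j,x_{j+1}]$ be an entry of this block with the highest true revenue. Let $J\lesssim1$ be the first block containing a copy of $q$. For $j\ge J$ we have $R(z_j)\ge R(q)$. For $j<J$, apply Lemma 8 to block $j$ and the interval $[x_j,z_{j+1}]$ to get
$$R(z_{j+1})-R(z_j)\lesssim\frac{1+\lambda(w_j+w_{j+1})}{M_j}+\frac1\lambda.$$
Summing these inequalities and using (10), we obtain for every $j$
$$R(p)-R(z_j)\lesssim\Gamma:=g+\lambda B+\frac1{p\lambda}.$$

Nearby prices with similar revenues enclose little mass, a fact also used by Dai *et al.* (2026). Specifically, for $z\ge p$,
$$p(F(z)-f)=R(p)-R(z)+(z-p)(1-F(z)).$$
Taking $z=z_{j+1}\ge x_{j+1}$ gives $p(F(x_{j+1})-f)\lesssim\Gamma+\sum_{i\le j+1}w_i$. Therefore
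$$X\le p\sum_j\frac{p(F(x_{j+1})-f)}{M_j}\lesssim\frac{p\Gamma}M+\sum_i\frac{w_i}{M_i}\lesssim\frac g\lambda+B+\frac1{p\lambda^2}.$$

*Step 4: combining the bounds.* Insert this into (11), enlarge $K$, and use $\theta\le\sqrt p$:
$$g\le O_t+2\Big(K\sqrt{g/\lambda}+K\sqrt B-\frac{\theta B}{4\varepsilon}+\frac K{\theta\lambda}\Big)^+.$$
We have $K\sqrt B-\theta B/(4\varepsilon)\le K^2\varepsilon/\theta$ and $2K\sqrt{g/\lambda}\le g/2+2K^2/\lambda$. Hence $g\lesssim O_t+1/(\theta\lambda)$. ∎

#### A.6 Summation

Lemma 8 with $y=0$ and $z=p$ shows that rounds with $q_t\le p$ contribute $\lesssim\lambda$. By Lemma 9 and (9), the regret in rounds $T/2\le t<T$ is therefore
$$\lesssim\lambda+T\min\big\{1/(\theta\lambda),\ \sqrt{\theta/\lambda}\big\}.$$
The exceptional event adds at most 1 in expectation. The minimum is at most $(\theta\lambda)^{-1/3}(\theta/\lambda)^{1/3}=T^{-1/3}$. This gives the claimed bounds on these rounds.

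The strategy does not depend on $T$. We can thus repeat the argument with $\lceil T/2\rceil$ in place of $T$ and sum the resulting geometric series. ∎

### B Proofs of Theorems 2 and 4

**Lemma 10.** *In either information setting, suppose a strategy satisfies $\Pr_F(\liminf_tq_t>R_F^*)>0$ for some $F\in\mathcal F$. Then it has regret $\Omega(T)$ on some $F'\in\mathcal F$.*

*Proof.* Choose $c\in(R_F^*,1)$ and $t_0$ so that $E=\{q_t>c\text{ for all }t\ge t_0\}$ has positive probability under $F$. Choose $\eta>0$ with $(1-\eta)c>R_F^*$. Let $F'$ be the distribution obtained by independently replacing each valuation $v$ by $\max(v,c)$ with probability $1-\eta$. Then $R_{F'}(c)\ge(1-\eta)c$, whereas $R_{F'}(x)=R_F(x)\le R_F^*$ for $x>c$.

Couple the runs under $F$ and $F'$. With probability $\eta^{t_0}\Pr_F(E)$, the first run lies in $E$ and no replacement is made before $t_0$. A replacement is invisible at prices above $c$, so the two runs then coincide forever. Hence
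$$\mathrm{Reg}_{F'}(T)\ge\eta^{t_0}\Pr{}_F(E)\,\big((1-\eta)c-R_F^*\big)(T-t_0).\qquad∎$$

Now take either information setting and one of the three strategies. Suppose that no $F\in\mathcal F$ has regret $\Omega(T)$. We show that $\Pi$-almost every $G\in\mathcal F$ fails to be exclusive.

Draw $G$ from $\Pi$ and valuations from $G$. Let $\mathcal H_t$ be the seller's information just after she chooses $q_t$. Let $V_t$ be the largest posterior mean revenue of any price, and let $r_t$ be the posterior mean revenue of $q_t$. The seller can always reuse a maximizing price, so $V_t$ is a bounded submartingale. It converges almost surely to a limit $V$, and $\mathbb E[V_{t+j}\mid\mathcal H_t]\le\mathbb E[V\mid\mathcal H_t]$ for all $j\ge0$.

We first check that $r_t\to V$. For a myopic strategy, $r_t=V_t$. For the other two, repeating the current myopic price shows that the optimal objective value is at least $V_t/(1-\gamma)$. Hence
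$$\frac{V_t}{1-\gamma}\le r_t+\frac\gamma{1-\gamma}\,\mathbb E[V\mid\mathcal H_t].$$
Since $r_t\le V_t$ and $\mathbb E[V\mid\mathcal H_t]\to V$, again $r_t\to V$.

The realized revenue in round $t$ has conditional mean $r_t$ given $\mathcal H_t$. It has conditional mean $R_G(q_t)$ given $\mathcal H_t$ and $G$. Two applications of the strong law for bounded martingale differences give
$$\frac1T\sum_{t<T}R_G(q_t)\to V\quad\text{almost surely}.$$
Thus $V\le R_G^*$, and $\mathrm{Reg}_G(T)/T\to\mathbb E[R_G^*-V\mid G]$ for $\Pi$-almost every $G\in\mathcal F$. Our supposition forces $V=R_G^*$ almost surely on $\{G\in\mathcal F\}$. By Lemma 10, the event
$$E=\{\liminf_tq_t\le V\}\in\mathcal H_\infty$$
also holds almost surely on $\{G\in\mathcal F\}$.

Fix a rational $x>0$ and work on $E\cap\{x<V\}$. Eventually $q_t\ge r_t>x$, so
$$\mathbb E[1-G(x)\mid\mathcal H_t]\ge\mathbb E[1-G(q_t)\mid\mathcal H_t]=r_t/q_t.$$
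The right side tends to 1 along a subsequence. By martingale convergence, $\mathbb E[G(x)\mid\mathcal H_\infty]=0$ on this event. The event belongs to $\mathcal H_\infty$, so $G(x)=0$ almost surely on it.

Taking all rational $x$ and using left continuity gives $G(V)=0$ almost surely on $E$. Consequently $G(R_G^*)=0$ almost surely on $\{G\in\mathcal F\}$. This proves Theorem 2.

Under full censoring, replace each $G$ by the law of $\min(v,1)$ for $v\sim G$. For prices in $[0,1]$, this changes neither the observations nor the revenues. It therefore preserves both the strategy and exclusivity. The new prior is concentrated on $\mathcal F$, and the same argument proves Theorem 4. ∎
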